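\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Dynamic Multicast Scheduling with Finite Request Queues Is EXP-Hard under Independent Poisson Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that multicasts one content per slot must decide which request queue to empty. The optimal policy of this average cost Markov decision process (MDP) has a switch structure, yet the known exact algorithms take time exponential in the number of contents $M$. In this paper, we prove that the curse of dimensionality is inherent in the problem. We consider uniform channels, zero power and fetching costs, independent Poisson requests and finite request queues, with all rates and queue sizes bounded by a polynomial in $M$. We show that computing the optimal average cost to within $2^{-M}$ is EXP-hard. Hence, without any unproved assumption, no deterministic algorithm does so in time $O(2^{M^{\delta}})$, for some constant $\delta>0$. We also show that a certain inverse polynomial accuracy is PSPACE-hard, so the optimal cost has no fully polynomial approximation scheme unless P $=$ PSPACE. Both results hold for independent Bernoulli users as well. For such users, the exact decision problem is EXP-complete, and optimal policies have no polynomial-size circuits unless PSPACE $=$ EXP.
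\end{abstract}

\section{Introduction}
One multicast transmission serves every pending request for a content. A base station (BS) therefore gains by letting requests accumulate, while the users lose by waiting. Balancing these effects over a large library is a basic problem of cache-enabled wireless networks.

In \cite{ZCT}, Zhou, Cui and Tao formulate this problem as an average cost MDP with one finite request queue per content. They prove that the optimal policy is described by switch curves, and they use this structure to accelerate value iteration and policy iteration. Related structural results are known for two queues \cite{Gummadi} and for symmetric arrivals \cite{Xia}, and simple policies are proposed in \cite{RDB,LW}. However, the exact algorithms of \cite{ZCT} still visit the whole state space. Its authors express the view that, apart from special cases, this cannot be avoided without losing optimality \cite[Section VI-C]{ZCT}. This view motivates their suboptimal design, but it is not proved there. A large state space is not sufficient evidence, as the classical multi-armed bandit problem shows.

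On the other hand, several hardness results are known for neighboring models. Optimal control of queueing networks is EXP-complete, and restless bandits are PSPACE-hard \cite{PT}. These reductions choose the routing or the transition structure freely. Periodic scheduling with linear operating costs and service costs, which corresponds to deterministic requests, is NP-hard \cite{BBNS}, and so are monotone bandits \cite{GMS}. Recently, pinwheel scheduling was shown to be NP-hard \cite{KM}, strongly NP-hard \cite{KLS}, and PSPACE-complete for deadlines written in binary \cite{Fotakis}. That problem is deterministic and has hard deadlines. We know of no earlier hardness result for adaptive multicast scheduling under Poisson requests.

In this paper, we establish the curse of dimensionality for this model, in which a content is described by only a request rate and a queue size. Two obstacles have to be overcome.

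$\bullet$ \textbf{Forcing a structure:} The queues interact only by competing for slots. Under the average cost criterion, the BS can also discard any initial configuration for free. The computing device must therefore be forced by the rates and queue sizes alone. These numbers must be polynomially bounded, since otherwise a single queue already has exponentially many states.

$\bullet$ \textbf{Computing in noise:} Whenever two actions are equally good on average, the fluctuations of the queues favor one of them. The BS could profit by following these fluctuations throughout an exponentially long computation and paying once for a wrong outcome.

We resolve the first obstacle with a family of periodic tasks that leaves a prescribed pattern of usable slots. We resolve the second by leaving the BS a single binary choice per period. It makes this choice without loss only when a certain queue is exactly at its mean, and it uses these rare ties to win majority votes. The votes spell out the messages of a prover in an interactive proof, and the requests supply the randomness of the verifier.

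As a result, for Poisson requests, delay cost only, and polynomially bounded rates and queue sizes, the optimal cost is EXP-hard to compute to within $2^{-M}$ and PSPACE-hard to compute to within some inverse polynomial. Here, EXP and PSPACE denote deterministic exponential time and polynomial space. The results are worst-case statements, and they do not exclude efficient approximation within a fixed relative error.

Several ingredients come from earlier work. Convex cycle costs are used to enforce periods in \cite{BBNS}. Reserving residue classes by distinct primes goes back to \cite{Mok}, and padding them to full density is used in \cite{KM}. Periodic satisfiability is due to Orlin \cite{Orlin}. The proof systems are those of \cite{LFKN,Shamir,Shen,GKR}. Table~\ref{tab} collects the main symbols.

\begin{table}[!t]
\centering\small
\begin{tabular}{|c|l|}
\hline
$a_m$, $N_m$ & request rate and queue size of content $m$\\ \hline
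$\bar g^*$ & optimal average cost\\ \hline
$F$, $S$, $h$ & automaton, ballot length, failure horizon\\ \hline
$H$, $2L$ & board and its period in rounds\\ \hline
$\Pi=LU$ & period of the board in slots\\ \hline
$\tau_m^-,\tau_m^+,\gamma_m$ & allowed gaps of task $m$ and their mean\\ \hline
$R$ & window length that forces the board\\ \hline
$\Lambda$ & price of a slot\\ \hline
\end{tabular}
\caption{Main symbols}\label{tab}
\end{table}

\section{Network Model}
We use the uniform channel model of \cite{ZCT}. It is the one-user case of the nonuniform model, so our lower bounds apply to that model too.

\subsection{Service Model}
There is a set $\mathcal M$ of $M$ contents. At the beginning of slot $t$, the BS observes the queue lengths $\mathbf Q(t)=(Q_m(t))_{m\in\mathcal M}$ and multicasts one content $u(t)$. Then $A_m(t)$ requests for content $m$ arrive, and
\begin{equation}
Q_m(t+1)=\min\{\one(u(t)\ne m)Q_m(t)+A_m(t),N_m\}.
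\end{equation}
The per-stage cost is
\[
g(\mathbf Q,u)=\sum_mQ_m+w_ff(u)+w_pp(u),
\]
where $f$ and $p$ are the fetching and power costs. An instance is \emph{delay-only} if $w_f=w_p=0$.

\subsection{Request Model}
The variables $A_m(t)$ are independent over $m$ and $t$, and $A_m(t)$ has a positive integer mean $a_m$. We consider two cases.

\subsubsection{Poisson Case} $A_m(t)$ is Poisson. Only $\min\{A_m(t),N_m\}$ matters, so this fits the bounded arrivals of \cite{ZCT}.

\subsubsection{Bernoulli Case} Each of $2a_m$ users requests content $m$ independently with probability $1/2$ in each slot.

\section{Problem Formulation}
A policy may depend on the whole observed history. The optimal average cost is
\begin{equation}
\bar g^*\triangleq\inf_{\mu}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E^{\mu}[g(\mathbf Q(t),u(t))].
\end{equation}
In the instances constructed below, every state can be reached from every other state. Thus, $\bar g^*$ is independent of the initial state and is attained by a deterministic stationary unichain policy \cite[Chapters 8 and 9]{Puterman}. In particular, it is the value of Problem~1 in \cite{ZCT}.

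\begin{problem}[Cost Decision Problem with Gap $\epsilon$]\label{prob}
Given an instance and a rational number $\theta'$, distinguish $\bar g^*\le\theta'$ from $\bar g^*\ge\theta'+\epsilon$.
\end{problem}

Section IV turns a language into an automaton, and the automaton into a game on a board. Section V realizes the board by periodic tasks. Section VI realizes the tasks by request queues.

\section{Computation on a Board}
\subsection{Automata Driven by Noisy Bits}
An \emph{automaton} is a partial map $F:\{0,1\}^n\times\{0,1\}\to\{0,1\}^n$ given by a Boolean circuit. It reads one bit per step and \emph{fails} when $F$ is undefined. A random bit stream is \emph{noisy} if every bit, given the earlier bits, takes each value with probability at least $1/4$.

\begin{lemma}[Voting Automaton]\label{lem:aut}
Fix a language $\mathcal L\in\mathrm{EXP}$. From a word $z$ and an odd integer $S$, one can construct, in time polynomial in $|z|+\log S$, an automaton with $n\ge|z|$ and an integer $h\le2^{n+1}$ such that the following hold.

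1) Let $z\in\mathcal L$. Then there are a start state, a division of the stream into single bits and \emph{ballots} of $S$ consecutive bits, and a target bit for each ballot that depends only on the bits before that ballot, with the following property. The automaton never fails if the majority of every ballot equals its target.

2) Let $z\notin\mathcal L$. Then, from every state and on every noisy stream, the automaton fails within $h$ steps with probability at least $1/2$.

If $\mathcal L\in\mathrm{PSPACE}$, one can also ensure $h\le S|z|^{O(1)}$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\subsection{Boards and Plays}
Fix $W=96$.

\begin{definition}[Board]
A board is a set $H$ of integer pairs $(\sigma,y)$, called \emph{holes}, with $1\le y\le W$ and $\sigma+y$ even. We call $\sigma$ the \emph{round} and $y$ the \emph{row}. A \emph{$\kappa$-walk} is a sequence of holes with steps $(\kappa,\pm1)$. We require that
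\begin{itemize}
\item $H$ has period $2L$ in $\sigma$, where $\gcd(L,30)=1$;
\item every round has at most six holes, and every row has a hole;
\item every $1$-walk of $4L$ steps visits every row.
\end{itemize}
A board comes with at most $L$ \emph{players}. Each has a \emph{stride} $\kappa$ dividing $L$, and one of them, the \emph{coin}, has stride $1$. A \emph{play} on an interval of rounds assigns to each player a $\kappa$-walk across the interval, with no hole used twice.
\end{definition}

A step of a player is \emph{forced} if, given its starting hole and the play in earlier rounds, at most one of the two directions allows the play to last for two more periods.

\begin{lemma}[Simulation by a Board]\label{lem:board}
For every automaton $F$, one can compute an integer $\ell\ge n$, polynomially bounded in the size of $F$, with the following property. For every $k\ge211$ coprime to $30$, one can construct, in time polynomial in $k\ell$, a board with $L=k\ell$ and one distinguished hole per period, the \emph{fork}. The players other than the coin make at most $4\ell$ steps per period in total. In every play, the following hold after three periods.

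1) The coin visits every fork and leaves it upward (bit $b=1$) or downward ($b=0$). The holes last visited by the players encode a state $x$ at each fork. If the play reaches the next fork, then $F(x,b)$ is defined and is the state encoded there.

2) Every step is forced, except the step of the coin from a fork.

3) If the play is instead read in the order of decreasing rounds, then every step of the coin is forced.

Conversely, every run of $F$ without failure is realized by a play whose steps depend only on the start state and the bits read so far.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\section{Realization of Boards by Periodic Tasks}
A \emph{task} $m$ has allowed gaps $\tau_m^-\le\tau_m^+$ between consecutive services, with mean $\gamma_m\triangleq(\tau_m^-+\tau_m^+)/2$. We use two kinds, each specified by an odd integer $j$. A \emph{fixed task of period $j$} has $\tau_m^\pm=j$. A \emph{walker of pitch $j$} has $\tau_m^\pm=(j\pm1)/2$.

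A schedule serves at most one task per slot. The \emph{age} of a task is the time since its previous service. A slot is \emph{bad for $m$} if $m$ is served at an age below $\tau_m^-$, or is not served at an age of at least $\tau_m^+$. A slot that is bad for no task is \emph{good}, and a \emph{good window} is an interval of good slots.

\begin{lemma}[Rigidity]\label{lem:rigid}
For every board, one can construct in time polynomial in $L$ an odd integer $U\ge10L$, an integer $R=L^{O(1)}$, and a list of at least $U$ tasks. The list consists of a walker of pitch $\kappa U$ for each player of stride $\kappa$, together with auxiliary tasks. The integer $R$ exceeds $10LU$, the number of tasks and all allowed gaps. Moreover:

1) The auxiliary tasks have a periodic schedule with allowed gaps that avoids all slots $(U\sigma+y)/2$ with $(\sigma,y)\in H$.

2) In a good window of length $T$, each task $m$ is served $T/\gamma_m+O(1)$ times, with an absolute implied constant.

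3) The first $R$ slots of a good window of length at least $R$ determine a sign $\varepsilon$ and an integer $t_0$ such that, throughout the window, players are served only in slots
\[
t_0+\varepsilon(U\sigma+y)/2,\qquad(\sigma,y)\in H.
\]

4) These $R$ slots also determine, for each auxiliary walker, a sequence of \emph{home} slots with alternating gaps $\tau^-,\tau^+$. Outside the first $R$ and the last $R$ slots of the window, this walker is served only at home.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

Lemma~\ref{lem:rigid} shows that a long good window contains a play, in which one period takes $\Pi\triangleq LU$ slots. We call a maximal good window \emph{forward} if $\varepsilon=1$ and \emph{reversed} if $\varepsilon=-1$.

\begin{remark}
Gap constraints are symmetric in time, so they cannot exclude reversed windows. The randomness of the requests will make such windows more expensive, through part 3) of Lemma~\ref{lem:board}.
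\end{remark}

\section{Realization of Tasks by Request Queues}
Apply Lemma~\ref{lem:board} with $k$ the least integer that is coprime to $30$ and at least $C_0\ell^2$, where $C_0$ is a large absolute constant. Then apply Lemma~\ref{lem:rigid}. In particular, $R$ exceeds any absolute constant that we need. Put $\Lambda\triangleq R^{16}$. For each task $m$, create a content with
\begin{equation}\label{eq:inst}
a_m\triangleq\left\lceil\frac{2\Lambda}{\tau_m^-\tau_m^+}\right\rceil,\qquad N_m\triangleq2a_m(\tau_m^++1).
\end{equation}
Add a content $0$ with $a_0=2\Lambda$ and $N_0=3\Lambda$, and let $w_f=w_p=0$. Serving content $0$ saves about $\Lambda$ in the next slot, so $\Lambda$ acts as the price of serving a task. Every state is reachable: with positive probability, the BS empties all queues and then serves content $0$ while the required requests arrive.

For a service of task $m$ in slot $s$, let $G$ be the gap to its next service, and define
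\begin{equation}
Z_j\triangleq\sum_{i=0}^{j-1}\big(A_m(s+i)-a_m\big),\qquad Z\triangleq Z_{\tau_m^-}.
\end{equation}
A walker reveals $Z$ just before the BS chooses between its two gaps, and the longer gap is cheaper exactly when $Z<0$. We say that the step is \emph{defied} if $Z<0$ and $G\le\tau_m^-$, or if $Z>0$ and $G>\tau_m^-$. In a forward window, the longer gap from a fork is the bit $1$. Let $\zeta\triangleq\E[\max\{-Z,0\}]$ for the coin, let $\eta_m\triangleq\Lambda-a_m\tau_m^-\tau_m^+/2$, and put
\begin{equation}\label{eq:theta}
\theta\triangleq2\Lambda+\sum_{m\ne0}\Big(a_m\big(\gamma_m+\tfrac12\big)+\frac{\eta_m}{\gamma_m}\Big)-\frac{\zeta}{\Pi}.
\end{equation}

A slot is \emph{settled} if it and the $2R$ preceding slots are good. Among the first $T$ slots, let $\beta$ count the bad slots and $T_r$ the settled slots of reversed windows. Let $\chi$ count the defied steps from forks in settled slots of forward windows.

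\begin{lemma}[Cost Decomposition]\label{lem:cost}
In both the Poisson and the Bernoulli case, the following hold.

1) Under every policy, the expected cost of the first $T$ slots is at least
\begin{equation}\label{eq:lower}
(\theta-2^{-R})T+\E\big[R^{13}\beta+T_r/\Pi+\chi\big]-C,
\end{equation}
where $C$ does not depend on $T$.

2) Suppose that, after a fixed time, a policy has only good slots and follows a forward play. Suppose also that its actions depend on the requests only through the values $Z$ already revealed at forks. If $\E[|Z|\one(\text{defied})]\le2^{-R}$ at every fork, then its average cost is at most $\theta+2^{-R}$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

Here we let a policy observe the past arrivals. This does not change $\bar g^*$, since $\mathbf Q(t)$ is the state of the MDP.

\section{Complexity of Optimal Scheduling}
Combining the four lemmas gives the main result.

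\begin{theorem}[Hardness of the Optimal Cost]\label{thm:main}
There is a constant $c$ such that the following hold in both the Poisson and the Bernoulli case, for delay-only instances with $a_m,N_m\le M^c$ for all $m$, under polynomial-time many-one reductions.

1) Problem~\ref{prob} with $\epsilon=2^{-M/2}$ is EXP-hard.

2) Problem~\ref{prob} with $\epsilon=M^{-c}$ is PSPACE-hard.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

Theorem~\ref{thm:main} limits both the algorithms for the MDP and the form of its optimal policies.

\begin{theorem}[Curse of Dimensionality]\label{thm:curse}
For the class of instances in Theorem~\ref{thm:main}, the following hold.

1) For some $\delta>0$, no deterministic algorithm computes $\bar g^*$ to within $2^{-M}$ in time $O(2^{M^\delta})$.

2) Unless $\mathrm P=\mathrm{PSPACE}$, no deterministic algorithm computes $\bar g^*$ to within a factor $1+\epsilon$ in time polynomial in $M$ and $1/\epsilon$.

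3) In the Bernoulli case, deciding whether $\bar g^*\le\theta'$ is EXP-complete.

4) In the Bernoulli case, unless $\mathrm{PSPACE}=\mathrm{EXP}$, there is no polynomial $\psi$ such that every instance has a stationary policy that costs at most $\bar g^*+2^{-M}$ and is computed by a Boolean circuit of size $\psi(M)$.
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

\begin{remark}
The switch curves of \cite[Theorem 1]{ZCT} determine an optimal policy. By part 4), they have no polynomial-size circuits unless PSPACE $=$ EXP, whatever time is spent on finding them. Under the same assumption, no index rule or separable value function stored in polynomially many bits is always optimal.
\end{remark}

\begin{remark}\label{rem:fetch}
Only content $0$ relies on a saturating queue. One may instead let content $0$ be cached and never requested, and set $w_ff(m)=\Lambda$ for every other content. The same proof then applies with $\theta-2\Lambda$ in place of $\theta$, for any queue sizes at least those in \eqref{eq:inst}. We do not settle the delay-only problem with unbounded queues.
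\end{remark}

\section{Conclusion}
We have shown that the optimal cost of multicast scheduling is EXP-hard to compute to exponentially small error, and PSPACE-hard to compute to a certain inverse polynomial error. This holds with uniform channels, delay cost only, independent Poisson or Bernoulli requests, and polynomially bounded rates and queue sizes. Therefore, no structural property of the optimal policy can yield a polynomial-time algorithm for the exact optimal cost of all such instances. The polynomials in the reduction have large degree, and the results make no claim about small or typical instances.

\appendices
\section*{Appendix A: Proof of Lemma~\ref{lem:aut}}
We first recall a proof system over $\mathbb F=\mathrm{GF}(2^\nu)$ in which the verifier keeps one claim. In each of $J$ rounds, the prover sends a univariate polynomial of degree at most $d=|z|^{O(1)}$. The verifier checks it against the claim and draws a challenge from $\mathbb F$, which defines the next claim. The last claim is checked directly. Each round takes polynomial time, and the verifier uses polynomial space. We need two properties.
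\begin{itemize}
\item If $z\in\mathcal L$, the honest prover is accepted for all challenges.
\item If $z\notin\mathcal L$, the first claim is false. A false claim leads to rejection or to a false claim, unless the challenge lies in a set of at most $d$ elements determined by the past.
\end{itemize}
For PSPACE, such a system with polynomial $J$ is given in \cite{Shamir,Shen}.

For EXP, we use the layer-by-layer method of \cite{GKR}. Take a one-tape machine for $\mathcal L$ that runs for fewer than $2^l$ steps on a cyclic tape of $2^l$ cells and leaves its answer in cell $0$, where $l=|z|^{O(1)}$. Identify the cell symbols, including the head state, with elements of $\mathbb F$, the blank being $0$. Let $\phi$ be a polynomial of constant degree that interpolates the local update rule. Let $V_t$ be the multilinear polynomial in $l$ variables whose values on $\{0,1\}^l$ form the tape at time $t$. Then
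\begin{align*}
V_{t+1}(\alpha)=\sum_{x,y,w\in\{0,1\}^l}&\mathrm{eq}(\alpha,y)\,\mathrm{suc}(x,y)\,\mathrm{suc}(y,w)\\
&\times\phi(V_t(x),V_t(y),V_t(w)),
\end{align*}
where $\mathrm{eq}$ and $\mathrm{suc}$ are the multilinear extensions of equality and of the cyclic successor relation. These two polynomials and $V_0$ can be evaluated in polynomial time.

The first claim is that $V_{2^l}(0)$ is the accepting symbol. The sum-check protocol \cite{LFKN} reduces a claim about $V_{t+1}(\alpha)$, in $3l$ rounds, to a claim about the summand at one point $(x,y,w)\in\mathbb F^{3l}$. The prover then sends the restriction of $V_t$ to a quadratic curve through $x,y,w$. The verifier checks the summand and draws a point of the curve, obtaining one claim about $V_t$. In every round, a message that supports a false claim differs from the true polynomial, and so agrees with it at no more than $d=O(l)$ points. This gives both properties with $J=2^l(3l+1)$.

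Choose $\nu=|z|^{O(1)}$ with $Jd(3/4)^\nu\le1/2$. The automaton stores a clock, a vote counter and the memory of the verifier, padded to at least $|z|$ bits. It reads each prover bit as the majority of a ballot, and each challenge as $\nu$ single bits. At the last clock value, or at any value out of range, it returns to the start state if the verifier has accepted, and fails otherwise. Let $h$ be twice the length of a run. Then $h\le2^{n+1}$ and $h\le JS|z|^{O(1)}$.

Part 1) follows by taking the bits of the honest prover as targets. For part 2), within $h$ steps from any state, the automaton fails or performs a complete run from the start state. On a noisy stream, a challenge takes any given value with conditional probability at most $(3/4)^\nu$. Hence this run is accepted with probability at most $1/2$.

\section*{Appendix B: Proof of Lemma~\ref{lem:board}}
\emph{Constraints.} Write $F$ with NAND gates. Introduce variables $X_1,\dots,X_n$ for the state, $Y_0$ for the input bit, and $Y_1,Y_2,\dots$ for the gates. A \emph{constraint} is a disjunction of three mutually exclusive conjunctions of at most three literals, where a conjunction may be contradictory. For example, $c=\mathrm{NAND}(a,b)$ is
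\[
(\bar a\wedge c)\vee(a\wedge\bar b\wedge c)\vee(a\wedge b\wedge\bar c).
\]
Let the constraints $\Phi_1$ state that all gates are correct and that $F$ is defined. Let $\Phi_2$ state that each $X_i$ equals the $i$th output gate.

\emph{Routes.} Let $n'$ be the least integer coprime to $30$ that is at least the number of variables. Rounds divisible by $k$ are \emph{coarse}. Round $61kj$ is a \emph{station}, and it belongs to variable number $j\bmod n'$, if there is one. The players are the coin, a \emph{checker} of stride $k$, and one \emph{keeper} of stride $61kn'$ per variable. The board is the union of one \emph{route} per player.

The route of a variable has the holes in rows $40\pm\omega$ at its stations. Here $\omega$ alternates between $2$ and $3$, except that once per period it runs through $2,1,0,1,2$. We call this a \emph{pinch}. The variable has value $1$ when its keeper is above row $40$, and value $0$ when it is below. The value can change only at a pinch.

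The route of the coin has holes in all rounds, and that of the checker in all coarse rounds. Each normally consists of one path. A path \emph{splits} when two paths leave one hole, diverge for six steps, and continue as parallel \emph{tracks} $12$ rows apart. The checker gets a third track by splitting its upper track while its lower track moves down. \emph{Merging} is the mirror image of splitting. A track \emph{tests} a literal by passing, at a station of its variable, through the hole that the keeper uses when the literal is false. The other tracks move in parallel with it.

Except at its tests, the lowest track of the coin is in row $2$ or $3$ at every coarse round, and that of the checker is in row $70$ or $71$ at every station. Splitting, merging and travelling take place in between. The coin has $k\ge211$ steps for this. The checker has $61$ steps, travels at most $58$ rows, and stays in rows $13$ to $96$.

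A period has seven phases, each of at least $3n'$ stations.
\begin{enumerate}
\item The coin splits. The splitting hole is the fork.
\item The routes of all $Y$ variables pinch.
\item The upper track of the coin tests $Y_0$, its lower track tests $\bar Y_0$, and they merge.
\item For each constraint of $\Phi_1$ in turn, the checker splits into three tracks, each track tests the literals of one conjunction, and the tracks merge.
\item The routes of all $X$ variables pinch.
\item The checker treats $\Phi_2$ as in phase 4.
\item Between two coarse rounds, the coin visits all rows.
\end{enumerate}
Pad phase 7 so that the period has $2n'n''$ stations, with $n''$ coprime to $30$. Then $L=k\ell$, where $\ell=61n'n''$ is polynomially bounded and independent of $k$. The checker makes $2\ell$ steps per period, and the keepers together make fewer. The coin and the checker are never split at the same time, so each round has at most six holes.

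\emph{Players stay on their routes.} A hole on a route and a hole outside it, in the same round, are never exactly two rows apart. Indeed, at coarse rounds of phases 1--3, the coin route is in rows at most $55$ and the checker route in rows at least $70$. In the other phases, these bounds are $3$ and $13$. At a station, a route that is not testing avoids rows $16$ to $69$. At a test, the unshared hole of the variable is $4$ or $6$ rows from the shared one, and the other tracks are at least $6$ rows from both.

Every hole of a route has a predecessor and a successor on that route, and the two candidates for a step are two rows apart. Hence a walk that has the stride of a route and meets it stays on it, in both directions.

Only the coin route has holes in rounds that are not coarse. So every long $1$-walk follows it, and visits all rows in phase 7. In phase 5, the coin occupies every hole of its route. The checker must therefore use coarse rounds, and between stations it meets its own route. It too occupies every hole of its route in phase 5, so each keeper is on the route of a variable. Two keepers cannot pass the same pinch. Thus, each variable has exactly one keeper.

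\emph{Simulation.} A track can be followed exactly when all literals that it tests are true. Let $x$ be the value of $X$ at the fork and $b$ the bit of the coin. Phase 3 enforces $Y_0=b$. Phase 4 enforces the gate values and that $F(x,b)$ is defined. Phase 6 enforces that the new value of $X$ is $F(x,b)$. This proves part 1) and the converse statement.

Apart from the fork, choices occur only at pinches and at splits of the checker. The only viable value at a pinch is determined by $x$ and $b$, which are already known. The checker has at most one viable track, since the conjunctions are exclusive and their variables are already set. This proves part 2).

In decreasing order of rounds, the only choice of the coin is at its merging hole in phase 3. The keeper of $Y_0$ has then already taken a side, and it does not pinch before the tests. This proves part 3).

\section*{Appendix C: Proof of Lemma~\ref{lem:rigid}}
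\emph{Construction.} Put
\[
v=W+3,\quad B=3v,\quad P=5BL,\quad q=10^6P+1,
\]
and $U=5qB$, so that $LU=qP$. The \emph{position} of slot $t$ is $x=2t$. All moduli below are odd. A fixed task of period $j$ occupies one class of positions modulo $j$, and a walker of pitch $j$ advances by $j\pm1$.

The classes modulo $B$, $P$, $P/5$ and $P/3$ are called \emph{rows}, \emph{sites}, \emph{columns} and \emph{triples}. A column consists of five sites of one row. A triple consists of three sites, in rows $y,y+v,y+2v$. The $2v+1$ rows $v-1,\dots,3v-1$ are \emph{outer}. To a hole $(\sigma,y)$ we attach the site $y+5B\sigma$, and the other four sites of its column are \emph{marked}. The $n_H$ holes of one period have distinct columns.

A \emph{probe} is a set of sites of one of four types:
\begin{enumerate}
\item an outer column;
\item a triple in rows $v-1$, $2v-1$, $3v-1$;
\item a triple containing a marked site;
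\item a pair $\{s,s+1\}$ with $s\bmod5B$ in $[5v-1,6v-2]$ or in $[10v-1,11v-2]$.
\end{enumerate}
Two probes share at most one site. The probes of type 4 form \emph{paths} of $v+1$ sites, whose ends lie in rows congruent to $-1$ modulo $v$. Any two consecutive outer columns are joined by one such probe. Modulo $5v$, the paths lie in $[-1,v-1]$, whereas the probes of type 3 lie in $jv+[1,W]$ with $1\le j\le4$. So no probe of type 3 meets a path.

Assign the smallest primes $r_s>q$ to the outer sites $s$, a different prime to each. Put $r_s=q$ for marked sites. For a probe $e$, let $\rho_e=\prod_{s\in e}r_s$. Let $c_s\le4$ be the number of probes containing $s$. The auxiliary tasks are as follows, and all but the rulers are fixed.
\begin{itemize}
\item Two \emph{fences} of period $B$.
\item $(q-1)W$ \emph{screens} of period $qB$.
\item $WL-n_H$ \emph{plugs} of period $qBL$.
\item For each outer site $s$, $r_s-c_s$ \emph{labels} of period $Pr_s$.
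\item For each probe $e$ of type 1, 2 or 3, a \emph{link} of period $P\rho_e/|e|$.
\item For each probe $e$ of type 4, a \emph{ruler}, which is a walker of pitch $P\rho_e$.
\item For each probe $e$ of type 1, 2 or 4, $\sum_{s\in e}(\rho_e/r_s-1)$ \emph{fillers} of period $P\rho_e$.
\end{itemize}
A link visits all sites of one column or triple, and occupies one class modulo $P\rho_e$ in each of them.

The largest prime is $L^{O(1)}$. The number of tasks, all gaps, and the length of every stretch of time inspected below are bounded by a fixed power of this prime. Let $R$ be a sufficiently large fixed power of it.

\emph{Proof of part 1).} Put the fences in rows $0$ and $W+1$. In row $y\in[1,W]$, let the screens take all classes modulo $qB$ except $x\equiv y$. This class contains one class modulo $qBL$ in each column of the row. Plug it unless the column belongs to a hole.

At an outer site $s$, give each probe containing $s$ its own residue modulo $r_s$, and give the other residues to the labels. By the Chinese remainder theorem (CRT), each link or ruler can be placed on the sites of its probe with these residues, and with $x\equiv y\pmod q$ at a marked site of row $y$. A ruler simply alternates between its two sites. The fillers take the remaining $\rho_e/r_s-1$ classes of each assigned residue. For a hole $(\sigma,y)$, the position $U\sigma+y$ is unscreened, unplugged and in an unmarked site, so it is free.

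\emph{Proof of part 2).} In a good window, each fixed task occupies a full class, and a fence occupies a full row. All pitches are multiples of $B$, so a walker moves by one row per step and cannot cross a fence. If its pitch is $j$, its positions are therefore
\begin{equation}\label{eq:disp}
x_0+ij+d_i,\qquad i=0,1,\dots,
\end{equation}
where the $d_i$ lie in an interval of fewer than $B$ integers. Part 2) follows.

Now consider a good window of length at least $R$. Its first $R$ slots determine the classes of all fixed tasks. Two fixed tasks are incongruent modulo the greatest common divisor of their periods, since otherwise they collide within these slots. We prove parts 3) and 4) in six steps.

\emph{Step 1: Each prime owns one site.} The screens need at least $W$ rows, because $(q-1)W>q(W-1)$. A label cannot share a row with a screen or a fence. Labels with different primes cannot share a site. At most $2v+1$ rows remain for the labels, and the number of primes equals the number of sites in $2v+1$ rows. Hence exactly $W$ rows are screened, and they contain $W$ unscreened classes modulo $qB$ in total. All labels of $s$ lie in one site $f(s)$, and $f$ is a bijection onto the sites of the remaining rows.

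\emph{Step 2: Rulers force adjacency.} Consider the ruler of $\{s,s+1\}$ and $q$ consecutive indices $i$ in \eqref{eq:disp}. Each value of $d_i$ determines a site. Suppose that this site is neither $f(s)$ nor $f(s+1)$. If it is labeled, it has at most $4$ free residues modulo a prime that exceeds $q$ and does not divide the pitch. If it is screened, it has at most $W$ free residues modulo $q$, which is coprime to the pitch. In both cases, it is visited for at most $W$ of the indices. Thus, all but $BW$ of any $q$ consecutive services are in $f(s)$ or $f(s+1)$. Two consecutive services are among them, so $f(s+1)=f(s)\pm1$.

\emph{Step 3: The columns are in order.} A link of type 1 or 2 collides with any screen, fence, or label from outside its probe in a site that it visits. Hence $f$ maps outer columns to columns, and probes of type 2 to triples. It induces an injection $\bar f$ on the outer residues modulo $BL$, which preserves adjacency by Step 2.

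These residues form $L$ runs $iB+[v-1,3v-1]$, and $\bar f$ maps each run monotonically onto $2v+1$ consecutive residues. So the labeled rows are consecutive. After translating time, they are the outer rows and $\bar f$ permutes the runs. After a further translation, and a reflection of time if necessary, $\bar f$ is the identity on run $0$. The reflection defines $\varepsilon$.

Let $3i_0\equiv-2\pmod L$. The first residue of run $i$ and the last residue of run $i+i_0$ are congruent modulo $vL$, and the third residue in this class is the middle of a run. Such classes are preserved by $\bar f$, and ends of runs go to ends of runs. So if $\bar f$ is the identity on run $i$, it is the identity on run $i+i_0$. Since $i_0$ is a unit modulo $L$, $\bar f$ is the identity.

\emph{Step 4: The inner rows.} Every triple has at least two outer sites. A link of type 3 therefore visits both sites labeled by its own primes. By Step 3, its third site is in the column of its hole. Every row in $[1,W]$ has a hole, so these rows are screened and the fences are in rows $0$ and $W+1$. Each row $y\in[1,W]$ needs an unscreened class, and so has exactly one, say $x\equiv y+\varphi_y\pmod q$.

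Plugs collide with the labels in outer rows. They therefore lie in the $WL$ unscreened classes modulo $qBL$, of which $n_H$ are met by links. Hence all columns of rows $1,\dots,W$ are plugged, except those of holes.

The four links of a hole $(\sigma,y)$ use four distinct sites of a column in row $2v+y$. The fifth site is $f(s)$, where $s$ is the site of row $2v+y$ in the triple of $y+5B\sigma$. For fixed $\sigma$, all these sites $s$ lie on one path. By Steps 2 and 3, $f$ shifts this whole path by one multiple $j(\sigma)BL$ of $BL$, where $j(\sigma)\in\mathbb Z_5$ depends only on $\sigma\bmod L$. Consequently, links visit all sites in the column of $(\sigma,y)$ except $y+5B\sigma+j(\sigma)BL$.

\emph{Step 5: The players.} A player cannot cross a fence. It cannot remain in the outer rows either. Indeed, restrict \eqref{eq:disp} to $q$ consecutive multiples $i$ of $L$. As in Step 2, each value of $d_i$ can occur at most four times, and $4B<q$.

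So the positions of a player are $x_0+i\kappa U+y_i$, with $B\mid x_0$ and $1\le y_i\le W$. Write $x_0\equiv5B\sigma_0+jBL\pmod P$, with $j\in\mathbb Z_5$ and $\sigma_0+y_0$ even. By Step 4, $(\sigma_0+i\kappa,y_i)$ is a $\kappa$-walk in $H$, and $x_0\equiv\varphi_y\pmod q$ for every visited row $y$.

Suppose that $j\ne j(\sigma)$ for a round $\sigma$ visited at index $i_1$. At the indices $i_1+2Li$, the player must use one of the at most six holes of this round, and the position of each candidate advances by $2\kappa qP$ as $i$ increases by one. Each candidate that is not screened is occupied by a link whenever $i$ lies in one class modulo the product of that link's two primes. These links have different primes. By the CRT, all candidates are occupied for some $i$, a contradiction. Hence $j=j(\sigma)$ for every visited round.

The coin visits all rounds and all rows, so $j(\sigma)$ and $\varphi_y$ are constant. By the CRT, a translation of positions by a multiple of $2BL$ makes both zero. Then $U\mid x_0$ for every player. Its positions have the form $U\sigma+y$ and lie in columns of holes. They are even, so $\sigma+y$ is even and $(\sigma,y)\in H$. This proves part 3).

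\emph{Step 6: The rulers have no freedom.} Call each of the $c_s$ unlabeled residues modulo $r_s$ at $f(s)$ a \emph{bin}. The fillers of $e$ can lie only in bins at $f(e)$. Fixed tasks of different probes cannot share a bin, since the probes have only one site in common. Each link uses a bin at each of its outer sites. The $r_s+r_{s+1}-2$ fillers of a probe of type 4 need at least two bins. These requirements add up to the total number of bins, so all are tight and every bin is used. Working inward from an end of a path, we see that each probe of type 4 has one bin at each of its sites.

It follows that the bins of types 1 and 2 are full. Each probe $e$ of type 4 leaves exactly two free classes modulo $P\rho_e$, and we define their union to be the home of its ruler. At a site with no bin of type 3, every position not used by a fixed task is thus a home position.

At its own two sites, a ruler can meet at most four home classes of other rulers, each at most once in $q$ steps. With Step 2, all but $BW+4$ of any $q$ consecutive services are at home. In particular, two consecutive services are at home, so the home slots have alternating gaps $\tau^-,\tau^+$. There are at most $P$ rulers, and $2P(BW+4)/q<1$. Therefore, at some time among the first $R$ slots, the latest service of every ruler was at home.

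Suppose that the ruler $e$ is the first to leave home after this time, and does so before the last $R$ slots. Say that it is served at $x+2$ instead of its home position $x$; the case $x-2$ is symmetric. It came from the site of $x+1$. The site of $x+2$ lies on the image of the same path, or in a row congruent to $0$ or $-2$ modulo $v$. So it has no bin of type 3, and $x+2$ is a home position of another ruler $e'$.

The preceding service of $e'$ was at home, in the site of $x+1$ or of $x+3$. In the first case, the preceding services of $e$ and $e'$ lie in the same bin, because the prime of that site divides both pitches. This is impossible. Hence $e'$ comes from the site of $x+3$ and must be served at $x+4$. Repeating the argument shows that $x+1,x+2,\dots$ all lie in outer rows, which fails within $B$ positions. This proves part 4).

\section*{Appendix D: Proof of Lemma~\ref{lem:cost}}
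Put $\Delta=R^9$ and $\xi_m(t)=A_m(t)-a_m$. For every task, $2R^{14}\le a_m\le\Lambda$ and $|\eta_m|\le R^2$. Call an arrival \emph{exceptional} if $|\xi_m(t)|>\Delta$. By the Chernoff bound, for every content,
\[
\E[|\xi_m(t)|\one(|\xi_m(t)|>\Delta)]\le e^{-R^2/10}.
\]
We write the pathwise estimates below for arrivals that are not exceptional. Each estimate of one queue length or one $Z_j$ involves at most $R+1$ consecutive arrivals. So an exceptional arrival changes the totals by at most $R^{O(1)}|\xi_m(t)|$, and all of them together change the expected totals by at most $2^{-R}T$.

\emph{Cycle costs.} We have $Q_0(t+1)=2\Lambda+\xi_0(t)$ if $u(t)=0$, and $Q_0(t+1)=3\Lambda$ otherwise. Thus, content $0$ costs $2\Lambda$ per slot in expectation, plus $\Lambda$ for each service of a task.

Consider a cycle of a task, from a service in slot $s$ to the next in slot $s+G$, and omit the index $m$. For $j\le\min\{G,\tau^+\}$, we have $Q(s+j)=aj+Z_j$. At larger ages, $Q(s+j)\ge(a-\Delta)(\tau^++1)$. We also have the identity
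\begin{align}
\Lambda+\tfrac a2G(G+1)={}&a(\gamma+\tfrac12)G+\eta\nonumber\\
&+\tfrac a2(G-\tau^-)(G-\tau^+).\label{eq:id}
\end{align}
Let $b$ be the number of slots of the cycle that are bad for this task. It equals $1$ if $G<\tau^-$, and $\max\{G-\tau^+,0\}$ otherwise. Apply \eqref{eq:id} to $\min\{G,\tau^+\}$, and use $a(\tau^++1)-a(\gamma+\frac12)\ge a/2$ at larger ages. This gives
\begin{align}
\Lambda+\sum_{j=1}^GQ(s+j)\ge{}&a(\gamma+\tfrac12)G+\eta+(\tfrac a2-2R^2\Delta)b\nonumber\\
&+\sum_{j\le\tau^-}Z_j+Z_{\tau^+}\one(G>\tau^-),\label{eq:cycle}
\end{align}
where the last term is present only for walkers. Incomplete cycles at the ends of the horizon satisfy the same estimate up to a constant.

The arrivals from slot $s$ onward are independent of the history up to the action $u(s)$. So the sum of the $Z_j$ in \eqref{eq:cycle} has conditional mean zero. The event $G>\tau^-$ is decided before the last arrival in $Z_{\tau^+}$. So the last term has the same conditional mean as
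\begin{equation}\label{eq:term}
Z\one(G>\tau^-).
\end{equation}
There are at most $\beta+1$ maximal good windows. By part 2) of Lemma~\ref{lem:rigid}, the terms $\eta$ sum to $T\sum_m\eta_m/\gamma_m+O(R^3(\beta+1))$.

\emph{Gains from fluctuations.} We bound the sum of \eqref{eq:term} over four kinds of steps. The kind of a step is known in slot $s$.

(a) \emph{The slot $s$ is not settled.} There are $O(R(\beta+1))$ such steps, and $|Z|\le R\Delta$.

(b) \emph{The slot is settled, and the step is a step of an auxiliary walker, or is forced by part 2) or 3) of Lemma~\ref{lem:board}.} By these statements and part 4) of Lemma~\ref{lem:rigid}, there is a gap $G^\circ$, known in slot $s$, such that $G=G^\circ$ unless a bad slot occurs within the next $2R$ slots. The variable $Z\one(G^\circ>\tau^-)$ has conditional mean zero. Replacing $G$ by $G^\circ$ changes the total by $O(R^2\Delta(\beta+1))$.

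(c) \emph{The slot is settled, the window is forward, and the coin leaves a fork.} There are at most $(T-T_r)/\Pi+\beta+1$ such steps. For each,
\begin{equation}\label{eq:fork}
Z\one(G>\tau^-)=-\max\{-Z,0\}+|Z|\one(\text{defied}).
\end{equation}
The first term has conditional mean $-\zeta$. The second is at least $1$ at a defied step, since $Z$ is an integer.

(d) \emph{The slot is settled, the window is reversed, and the task is a player other than the coin.} There are at most $4\ell T_r/\Pi+O(R(\beta+1))$ such steps. These players have stride at least $k$, so
\[
\E|Z|\le\sqrt{a\tau^-}\le\sqrt{8\Lambda/(kU)}.
\]
For the coin, $a\tau^-\ge\Lambda/U$, and hence $\zeta\ge c_0\sqrt{\Lambda/U}\ge2$ with an absolute $c_0>0$. Since $k\ge C_0\ell^2$, we get $4\ell\,\E|Z|\le\zeta/2$ for these steps if $C_0$ is large.

Altogether, the expected sum of \eqref{eq:term} is at least
\[
-\frac{\zeta T}{\Pi}+\E\Big[\frac{\zeta T_r}{2\Pi}+\chi-O(R^{11}(\beta+1))\Big].
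\]
Each bad slot contributes at least $R^{14}-2R^{11}$ through \eqref{eq:cycle}. After the error terms are subtracted, more than $R^{13}$ remains. This proves \eqref{eq:lower}.

\emph{Upper bound.} For all arrivals, $Q(s+j)\le aj+Z_j$ within a cycle, and the expected cost of content $0$ is at most the value given above. Under the hypotheses of part 2), all gaps are allowed, so the last term of \eqref{eq:id} vanishes. Task $m$ is served at rate $1/\gamma_m$. Except at forks, each gap is independent of the arrivals of its own cycle, so \eqref{eq:term} has mean zero. Forks occur at rate $1/\Pi$, and \eqref{eq:fork} gives part 2).

\section*{Appendix E: Proof of Theorem~\ref{thm:main}}
Fix a language $\mathcal L$ that is complete for EXP in part 1) and for PSPACE in part 2). Given $z$, apply Lemma~\ref{lem:aut} and build the instance of Section VI. The resulting $R$ is bounded by a fixed polynomial in $|z|+\log S$. So, for a large constant $C_1$, the choice $S=2|z|^{C_1}+1$ gives $S\ge R^{22}$ for all sufficiently long words. The finitely many other words are handled by a table. The construction takes polynomial time. Since $M\ge U\ge10L$, all $a_m$ and $N_m$ are polynomially bounded in $M$.

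For the coin, $Z$ is a centered Poisson or symmetric binomial variable, whose mean before centering is an integer $\lambda\in[R^{14},R^{16}]$. In both cases,
\[
\Pr[Z<0]+\vartheta\Pr[Z=0]=\tfrac12\quad\text{for some }\vartheta\in[\tfrac13,\tfrac12].
\]
This follows from symmetry in the Bernoulli case. In the Poisson case, it is Ramanujan's assertion, proved by Szeg\H o and Watson; see \cite{Choi}. By Stirling's formula, $R^{-9}\le\Pr[Z=0]\le1/4$. Hence
\begin{equation}\label{eq:bias}
\tfrac14\le\Pr[Z<0],\ \Pr[Z>0]\le\tfrac12-R^{-10}.
\end{equation}

\emph{Case $z\in\mathcal L$.} Run the auxiliary schedule of Lemma~\ref{lem:rigid} and the play of Lemma~\ref{lem:board} from the start state. Serve content $0$ in all other slots. At a fork, choose the bit $1$ if $Z<0$ and the bit $0$ if $Z>0$. If $Z=0$, choose the target during a ballot, and $0$ otherwise. There is one exception: once $(S-1)/2$ bits of a ballot differ from its target, choose the target for the rest of that ballot.

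Every ballot is won, so the automaton never fails and all slots are eventually good. A step is defied only under the exception. By \eqref{eq:bias} and Hoeffding's inequality, the exception occurs in a given ballot with probability at most $e^{-SR^{-20}}\le e^{-R^2}$. Whether it is in force at a fork is independent of the value $Z$ of that fork. Thus,
\[
\E[|Z|\one(\text{defied})]\le R^8e^{-R^2}\le2^{-R},
\]
and Lemma~\ref{lem:cost} gives $\bar g^*\le\theta+2^{-R}$.

\emph{Case $z\notin\mathcal L$.} Fix a policy, and divide time into blocks of $(h+2)\Pi$ slots. Call a block \emph{costly} if it contains an unsettled slot, lies in a reversed window, or contains a fork counted by $\chi$. A bad slot makes at most $2R+1$ slots unsettled. So, up to a constant, the number of costly blocks is at most $R^{13}\beta+T_r/\Pi+\chi$.

We show that each block is costly with probability at least $1/2$. We may assume that its first slot is settled in a forward window. This fixes the slots $s_1<\dots<s_h$ at which its first $h$ forks are due. Condition on the history up to the action in slot $s_1$. Unless the block is already costly, this history determines a state of the automaton.

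Let $Z^{(i)}$ be the centered sum of the $\tau^-$ arrivals of the coin from slot $s_i$ onward. Put $b_i=1$ if $Z^{(i)}<0$ and $b_i=0$ if $Z^{(i)}>0$. If $Z^{(i)}=0$, put $b_i=0$ exactly when the coin is served in slot $s_i+\tau^-$. The variable $Z^{(i)}$ is independent of the conditioned history and of $b_1,\dots,b_{i-1}$. So this stream is noisy by \eqref{eq:bias}. If the block is not costly, then the $b_i$ are the bits of the play, and the automaton reads them without failing, by Lemma~\ref{lem:board}. By Lemma~\ref{lem:aut}, this has probability at most $1/2$.

It follows from \eqref{eq:lower} that
\[
\bar g^*\ge\theta-2^{-R}+\Gamma,\qquad\Gamma\triangleq\frac1{2(h+2)\Pi}.
\]

\emph{The gap.} The number $\zeta$ is a sum of $\lambda$ explicit terms. So we can compute in polynomial time a rational $\theta'\in[\theta+2^{-R},\theta+2^{1-R}]$. Since $h\le2^{n+1}$, $\Pi\le R$ and $R\ge10n$, we have $3\cdot2^{-R}\le\Gamma/2$. Therefore, $\bar g^*\le\theta'$ if $z\in\mathcal L$, and $\bar g^*\ge\theta'+\Gamma/2$ otherwise. Finally, $\Pi\le M^2$ and $|z|\le n\le M/10$. This gives $\Gamma/2\ge2^{-M/2}$ in part 1). In part 2), $h$ is polynomial in $|z|$, so $\Gamma/2\ge M^{-c}$ for a suitable $c$.

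\section*{Appendix F: Proof of Theorem~\ref{thm:curse}}
1) By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|z|})$. Theorem~\ref{thm:main} maps its long words to instances with $M\le|z|^{C_2}$, for a constant $C_2$. An algorithm as in part 1) with $\delta=1/(2C_2)$ would decide this language in time $O(2^{\sqrt{|z|}})$.

2) We have $\bar g^*\le\sum_mN_m\le M^{c+1}$. So a relative error of $M^{-2c-1}/3$ solves the problem in part 2) of Theorem~\ref{thm:main}.

3) Hardness follows from Theorem~\ref{thm:main}. The MDP has $2^{O(M\log M)}$ states and rational transition probabilities of polynomial length. Its average cost linear program \cite[Chapter 9]{Puterman} can therefore be solved exactly in exponential time.

4) Suppose that such a polynomial $\psi$ exists. We solve the problem in part 1) of Theorem~\ref{thm:main} in polynomial space. Enumerate all circuits of size $\psi(M)$ that describe policies. Each defines a Markov chain of exponential size, whose entries are computable in polynomial time. Its recurrent classes can be recognized in polynomial space by Savitch's theorem. The stationary distribution of each class solves a nonsingular rational linear system. Such systems can be solved in space polylogarithmic in their size \cite{BCP}. So the average cost of each class can be compared with $\theta'+2^{-M}$ in polynomial space.

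If $\bar g^*\le\theta'$, some class of some circuit costs at most $\theta'+2^{-M}$. If $\bar g^*\ge\theta'+2^{-M/2}$, none does. Hence $\mathrm{EXP}\subseteq\mathrm{PSPACE}$.

\end{document}
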